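# The Throughput of Matching Queues with Many Perishable Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the long-run matching rate $\theta$ of a first-come-first-matched queue in which a product takes one component from each of $K$ categories. The categories arrive as independent Poisson streams and have arbitrary patience distributions with finite means. We attach an explicit integral $V_i(x)$ to each category and compare $\theta$ with the root $\theta^*$ of $\sum_i e^{-V_i(x)}=1$, taken to be zero if there is no root. If $\lambda$ is the largest arrival rate, then $(\lambda-\theta)/(\lambda-\theta^*)$ tends to one as an effective number of categories grows. This number equals $K$ for identical categories. The convergence is uniform over all arrival rates and patience distributions, and it follows from a non-asymptotic error bound of optimal order. For every $K\ge2$ we also determine $\lambda-\theta$ within universal constant factors. For identical categories with a fixed patience distribution of mean $m$, let $K\to\infty$ with $\log K/(\lambda m)\to\kappa\in(0,\infty)$. Then $\theta/\lambda$ has an explicit limit, which is positive exactly when $\kappa<1$. In this regime the best clairvoyant matching has the same threshold, and its limit depends on the patience distribution only through $m$.

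## 1 Introduction

Suppose that a product is assembled from $K$ different parts, and that the parts spoil. Each category of parts has its own arrival stream and its own queue. As soon as no queue is empty, the oldest part in every queue is removed and a product is completed. A part whose patience expires before it is used is lost. This is the multi-component matching queue under the first-come-first-matched (FCFM) discipline, as formulated by Xie [13]. We ask how many products it makes per unit of time.

### 1.1 Motivation

With exponential patience and fixed $K$, Xie [13] proved that the scaled queue lengths converge in heavy traffic to the solution of a coupled stochastic integral equation. That paper also simulates the equation for $K$ up to 500, and finds that matches become scarcer and abandonments more frequent as $K$ grows. The size of this effect is not determined there.

A fluid model cannot see the effect, since it predicts a throughput equal to the smallest arrival rate for every $K$. A diffusion limit for fixed $K$ does not settle it either. Production stops whenever a single queue is empty, so for large $K$ the throughput is governed by events that are rare for each individual queue. We therefore work with the original system and keep all estimates uniform in its parameters.

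### 1.2 Contributions

Throughout, arrivals are independent Poisson processes and patience times have finite means. Let $\lambda$ be the largest arrival rate, so that $\lambda-\theta$ is the largest abandonment rate. Let $\rho(a)$ be the largest root of $1-\rho=e^{-a\rho}$. For identical categories with patience tail $\bar F$, our approximation $\theta^*$ to the throughput solves
$$
\int_0^\infty \lambda\bar F(u)\,\rho\!\left(\frac{\lambda \bar F(u)}{\theta^*}\right)du=\log K ,
$$
and is zero if there is no solution. The results are as follows.

(i) For identical categories, $(\lambda-\theta)/(\lambda-\theta^*)\to1$ as $K\to\infty$, uniformly in $\lambda$ and $F$. The same holds for unequal categories when an effective number of categories tends to infinity (Theorem 1). The order of our error bound cannot be improved (Proposition 2).

(ii) For every $K$, the throughput is bounded above and below by the stock-out probabilities of $K$ independent inventories facing periodic demand (Theorem 5). This removes the coupling between the queues.

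(iii) For every $K\ge2$, we determine $\lambda-\theta$ within factors that depend on no parameter of the model (Theorem 9). With equal arrival rates and exponential patience rates $\delta_1\ge\dots\ge\delta_K$, its order is $\lambda\wedge\max_{k\ge2}\sqrt{\lambda\delta_k\log k}$.

(iv) For identical categories with a fixed patience distribution of mean $m$, there is a phase transition at $\log K=\lambda m$ as $K\to\infty$. Beyond it almost every component is lost (Corollary 11). When $\log K$ is proportional to $\lambda$, we also find the limiting fraction matched by the best clairvoyant policy (Theorem 12).

### 1.3 Literature Review

Assembly-like queues go back to Harrison [5]. The closest work on the present model is [13] and its finite-buffer counterpart [14]. Both prove process limits for fixed $K$.

For $K=2$ only one queue is occupied at a time, and exact analysis is possible [1, 4]. In that case Kohlenberg and Gurvich [8] obtained non-asymptotic scaling laws for the matching loss in terms of arrival rates and mean patience times. Theorem 9 is a law of this kind for arbitrary $K$ and arbitrary patience distributions. It concerns the largest abandonment rate. For unequal arrival rates, this differs from the shortfall below the smallest arrival rate.

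For more general matching networks with abandonment, see [2, 6] on high-volume regimes with a fixed set of types, and [12] on stability. We know of no earlier result that determines the throughput of the present model as $K$ grows.

Two papers on large systems without abandonment are related in method. Meijer et al. [10] apply extreme-value theory to Brownian fork-join queues with exogenous demand, in which deterministic demand makes the queues independent. Kunzelmann et al. [9] study a multipartite quantum repeater with finite memories. They derive an approximation by replacing the random number of matches per round with a constant. Theorem 5 gives rigorous two-sided bounds for a replacement of this kind in our model.

Describing a single perishable inventory by the age of its oldest item is classical; see Kaspi and Perry [7]. Formula (A.6), for Poisson demand, is a form of the M/M/1+G formula of Baccelli and Hébuterne [3].

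### 1.4 Organization

Section 2 defines the model. Section 3 states the throughput law, presents the decoupling bounds and proves the law from them. Section 4 treats arbitrary $K$, and Section 5 treats the phase transition. Section 6 gives examples and Section 7 concludes. The proofs of the supporting results, and of those in Sections 4 and 5, are in Appendix A.

**Notation.** We write $a^+=\max\{a,0\}$, $a\wedge b=\min\{a,b\}$ and $\bar F=1-F$. The relation $a\sim b$ means $a/b\to1$. The relation $a\asymp b$ means that $a/b$ lies between two positive universal constants.

## 2 Stochastic Model

There are $K\ge2$ categories, and the system is empty at time zero.

**Assumption 1** (Arrivals). Category $i$ arrives according to a Poisson process of rate $\lambda_i>0$, and these processes are independent. Put $\lambda=\max_i\lambda_i$ and $\underline\lambda=\min_i\lambda_i$.

**Assumption 2** (Patience). Patience times are independent of each other and of the arrivals. In category $i$ they have a distribution $F_i$ on $(0,\infty)$ with finite mean $m_i$.

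Both assumptions are in force throughout. A component with arrival time $a$ and patience $d$ is *alive* on $[a,a+d)$, whether or not it has been matched. We set $g_i(u)=\lambda_i\bar F_i(u)$ for $u\in\mathbb R$, so that $g_i=\lambda_i$ on $(-\infty,0]$.

### 2.1 Matching Completions

Let $Q_i(t)$ be the length of queue $i$, and let $R(t)$ count the matches in $[0,t]$. Almost surely, a match occurs exactly when an arrival finds that its own queue is the only empty one. Thus $R$ has stochastic intensity
$$
\sum_{i=1}^K\lambda_i\,\mathbf 1\{\text{queue } i \text{ is the only empty queue at } t-\}\le\lambda. \tag{1}
$$
The alive components form an M/G/$\infty$ system with finite mean service time. The matching queue regenerates whenever that system empties, and the cycles have finite mean. Hence the *throughput*
$$
\theta=\lim_{t\to\infty}R(t)/t
$$
exists almost surely and in mean. It satisfies $\theta\le\underline\lambda$, and category $i$ abandons at rate $\lambda_i-\theta$.

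Let $\nu_i(u,t)$ be the arrival time of the first category-$i$ component that arrives strictly after $u$ and expires strictly after $t$. This function is nondecreasing in both arguments. Moreover, $\nu_i(u,t)\le t$ exactly when some component that arrived after $u$ is alive at $t$.

Let $M_k$ be the time of the $k$th match, and let $T_i(k)$ be the arrival time of its category-$i$ component, with $M_0=T_i(0)=0$. Between matches $k-1$ and $k$, queue $i$ consists of the alive components that arrived after $T_i(k-1)$. Therefore
$$
\begin{aligned}
M_k&=\min\{t>M_{k-1}:\ \nu_i(T_i(k-1),t)\le t\text{ for all } i\},\\
T_i(k)&=\nu_i(T_i(k-1),M_k).
\end{aligned}\tag{2}
$$

### 2.2 Stock-out Exponents

For $a>0$, let $\sigma(a)$ be the unique real number satisfying
$$
a\int_0^1e^{-\sigma(a)r}\,dr=1. \tag{3}
$$
The function $\sigma$ is increasing and $\sigma(1)=0$. We have $\rho(a)=1-e^{-\sigma(a)^+}$, and we set $\rho(\infty)=1$. Since $a=\sigma/(1-e^{-\sigma})$,
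$$
a-\sigma(a)=ae^{-\sigma(a)}=\frac{\sigma(a)}{e^{\sigma(a)}-1}\quad\text{is positive and decreasing in } a. \tag{4}
$$
Also $a=\frac\sigma2+\frac\sigma2\coth\frac\sigma2\ge1+\frac\sigma2$. Together with (4), this gives
$$
a-1\le\sigma(a)=a\rho(a)\le2(a-1)\qquad(a\ge1). \tag{5}
$$

Define the *stock-out exponent* of category $i$ at rate $x>0$ by
$$
V_i(x)=\int_0^\infty g_i(u)\,\rho\big(g_i(u)/x\big)\,du=x\int_0^\infty\sigma\big(g_i(u)/x\big)^+du, \tag{6}
$$
and put $V_i(0)=\lambda_im_i$. This function is continuous, strictly decreasing on $[0,\lambda_i]$, and zero from $\lambda_i$ on. Let
$$
S(x)=\sum_{i=1}^Ke^{-V_i(x)} .
$$
Then $S$ is strictly increasing on $[0,\lambda]$ and $S(\underline\lambda)>1$. If $S(0)<1$, let $\theta^*\in(0,\underline\lambda)$ be the root of $S(x)=1$. Otherwise let $\theta^*=0$. The *effective number of categories* is
$$
N=\frac{S(\theta^*)}{\max_ie^{-V_i(\theta^*)}} .
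$$
For identical categories, $N=K$. More generally, $N\ge n$ if each pair $(\lambda_i,F_i)$ is shared by at least $n$ categories.

We measure losses by the *loss index* $q(x)=\rho(\lambda/x)$, a decreasing bijection from $[0,\lambda]$ onto $[0,1]$. By (3),
$$
\frac{\lambda-x}{\lambda}=h(q(x)),\qquad h(q)=1-\int_0^1(1-q)^r\,dr. \tag{7}
$$
The function $h$ is convex and increasing, with $h(0)=0$, $h'(0)=\frac12$ and $h(1)=1$. So $q(x)$ lies between one and two times the lost fraction $1-x/\lambda$. Concavity of $h^{-1}$ shows that, for $c\ge1$ and $x,x'\in[0,\lambda]$,
$$
\lambda-x'\le c(\lambda-x)\quad\Longrightarrow\quad q(x')\le c\,q(x). \tag{8}
$$

## 3 The Throughput Law

**Theorem 1.** *Let Assumptions 1–2 hold and suppose that $N\ge16$. Then*
$$
\left|\frac{q(\theta)}{q(\theta^*)}-1\right|\le10\,\frac{\log\log N}{\log N}. \tag{9}
$$
*Consequently,*
$$
\frac{\lambda-\theta}{\lambda-\theta^*}\longrightarrow1\qquad\text{as } N\to\infty, \tag{10}
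$$
*uniformly over $K$, the arrival rates and the patience distributions. For each fixed $c>0$, the error in (10) is $O(\log\log N/\log N)$ uniformly over systems with $\theta^*\ge c\lambda$.*

No scaling relation between $K$ and the arrival rates is assumed. The patience distributions may have atoms or heavy tails, and may change with $K$.

The theorem estimates $\lambda-\theta$. It gives the first-order behavior of $\theta$ itself when $\theta^*/\lambda$ stays away from zero, but it does not give the rate of decay when $\theta/\lambda\to0$. We have not optimized the constant in (9), and its right side is below one only for very large $N$. The slow rate is nevertheless the true one.

**Proposition 2.** *Let the categories be identical, with exponential patience of fixed rate $\delta$. Let $Z_1,\dots,Z_K$ be independent standard normal variables. For fixed $K$,*
$$
\lim_{\lambda\to\infty}\frac{q(\theta)}{q(\theta^*)}=\lim_{\lambda\to\infty}\frac{\lambda-\theta}{\lambda-\theta^*}=\frac{E\max_iZ_i}{\sqrt{2\log K}} .
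$$
*As $K\to\infty$, this limit is $1-(\frac14+o(1))\log\log K/\log K$.*

The proof of Theorem 1 has three steps. We compare the matching queue with independent inventories, estimate their stock-out probabilities, and then show that $S$ changes rapidly near $\theta^*$.

### 3.1 Decoupling by Periodic Demand

FCFM is the fastest schedule among those that use the components of each category in order of arrival.

**Lemma 3.** *Let $0<t_1<\dots<t_n$. Suppose that each category has $n$ components with strictly increasing arrival times, the $k$th of which is alive at $t_k$. Then $M_k\le t_k$ for all $k\le n$. In particular, removing categories cannot decrease the throughput.*

Now isolate category $i$, and let demands occur at epochs $t_k=t_0+k/x$, $k\ge1$, where $t_0\ge0$ and $0<x<\lambda_i$. Starting from $U_0=0$, consider the two recursions
$$
U_k=\nu_i(U_{k-1},t_k)\quad\text{(backlog)},\qquad U_k=\nu_i(U_{k-1},t_k)\wedge t_k\quad\text{(lost sales)}. \tag{11}
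$$
In the first, a demand that finds no stock waits for a later arrival. In the second it is lost. In both cases put $W_k=x(t_k-U_k)$.

**Lemma 4.** *In both cases $(W_k)$ is a stochastically monotone Markov chain, and it converges in total variation from every initial state to a unique stationary law. Let $p_i(x)$ be the stationary probability that a demand is lost. In the backlog chain there is $b_i(x)\in(0,1)$ such that, in stationarity,*
$$
P(W<-y)=b_i(x)\,e^{-\sigma(\lambda_i/x)y},\qquad y\ge0 .
$$

**Theorem 5.** *For $0<x<\underline\lambda$,*
$$
x\prod_{i=1}^K\big(1-p_i(x)\big)\ \le\ \theta\ \le\ x+\frac{x\,q(x)}{1-q(x)}\cdot\frac1{\sum_{i=1}^Kb_i(x)} . \tag{12}
$$

The lower bound comes from assembling at the ticks of a clock. For the upper bound, suppose that $R(t)-xt$ is close to its running maximum. Looking back from $t$, the matches then occurred later than the epochs of a periodic demand of rate $x$ that ends near $t$. Later demand is harder to serve from a perishable stock. So every category could also have served the periodic demand with little backlog, and these $K$ events are independent. An exponential test function turns this observation into (12).

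### 3.2 Explicit Bounds

The next estimates hold with the same constants for all patience distributions.

**Proposition 6.** *Let $0<z<x<\lambda_i$ and $a=\lambda_i/x$. Then*
$$
\frac{x-z}{4(\lambda_i-z)}\,e^{-2\sigma(a)}e^{-V_i(z)}\le b_i(x)\le e^{-V_i(x)},\qquad p_i(x)\le\frac{\rho(a)}{e^{V_i(x)}-1}.
$$

**Corollary 7.** *We have*
$$
\theta\ge x-2\sum_{i=1}^K\frac{\lambda_i-x}{e^{V_i(x)}-1}\qquad(0<x<\underline\lambda), \tag{13}
$$
$$
\theta\le x+\frac{6(\lambda-x)}{(1-q(x))^{3/2}\,S(x)^{1/2}}\qquad(0<x<\lambda). \tag{14}
$$

The following property is the reason for using the loss index.

**Lemma 8.** *For each $i$, the ratio $V_i(x)/q(x)$ is nonincreasing on $[0,\lambda)$.*

### 3.3 Proof of Theorem 1

Put $\ell=\log N>e$ and $q^*=q(\theta^*)>0$.

*Lower bound on $q(\theta)$.* Let $\eta=5\log\ell/\ell$. We show that $q(\theta)\ge(1-2\eta)q^*$, and may assume $\eta<\frac12$. Choose $x\in(\theta^*,\lambda)$ with $q(x)=(1-\eta)q^*$. Lemma 8 gives $V_i(x)\le(1-\eta)V_i(\theta^*)$. Since $S(\theta^*)\ge1$,
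$$
S(x)\ge S(\theta^*)\Big(\max_ie^{-V_i(\theta^*)}\Big)^{-\eta}=S(\theta^*)^{1-\eta}N^\eta\ge\ell^5 .
$$
Also $1-q(x)\ge\eta$ and $\eta\ell\ge5$. Hence (14) gives
$$
\theta-x\le6(\eta\ell)^{-5/2}\,\eta(\lambda-x)\le\eta(\lambda-x).
$$
Thus $\lambda-\theta\ge(1-\eta)(\lambda-x)$. By (8), $q(\theta)\ge(1-\eta)q(x)\ge(1-2\eta)q^*$.

*Upper bound on $q(\theta)$.* Now let $\eta=\log\ell/\ell$, so that $1/\ell\le\eta\le1/e$. If $(1+\eta)q^*\ge1$, then $q(\theta)\le(1+\eta)q^*$ and we are done. Otherwise $\theta^*>0$, so $S(\theta^*)=1$ and $\min_iV_i(\theta^*)=\ell$. Choose $x\in(0,\theta^*)$ with $q(x)=(1+\eta)q^*$. By Lemma 8,
$$
V_i(x)\ge(1+\eta)V_i(\theta^*)\ge V_i(\theta^*)+\log\ell .
$$
Thus $S(x)\le1/\ell$ and each $e^{-V_i(x)}\le1/16$. By (13),
$$
\lambda-\theta\le(\lambda-x)\Big(1+\frac{32}{15\ell}\Big)\le(1+3\eta)(\lambda-x).
$$
Then (8) gives $q(\theta)\le(1+3\eta)(1+\eta)q^*\le(1+6\eta)q^*$. This proves (9).

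Finally, $h(q)/q$ extends to a continuous function from $[0,1]$ to $[\frac12,1]$, which is Lipschitz on compact subsets of $[0,1)$. The remaining assertions follow from (7) and (9). ∎

## 4 Bounds for Every Number of Categories

When $N$ is small, $\theta^*$ can be misleading. One very impatient category contributes almost 1 to $S$. Yet it may do little harm, because the other categories can wait for it. Raising the threshold from 1 to $3/2$ corrects for this. Define
$$
\theta^\circ=\sup\{x\in[0,\underline\lambda]:\ S(x)\le3/2\},\qquad\sup\emptyset=0 .
$$

**Theorem 9.** *There is a universal constant $c>0$ such that, under Assumptions 1–2 and for every $K\ge2$,*
$$
c\,(\lambda-\theta^\circ)\le\lambda-\theta\le14\,(\lambda-\theta^\circ).
$$

For the Markovian model of [13], this has a closed form.

**Corollary 10.** *Let patience be exponential, with the categories labeled so that their patience rates satisfy $\delta_1\ge\dots\ge\delta_K$. Then*
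$$
\lambda-\theta\ \asymp\ \lambda\wedge\Big(\lambda-\underline\lambda+\max_{2\le k\le K}\sqrt{\lambda\,\delta_k\log k}\Big).
$$

The largest patience rate $\delta_1$ does not appear. With exponential patience, the stationary mean of $Q_i$ is $(\lambda_i-\theta)/\delta_i$. So for equal arrival rates, Corollary 10 also gives the order of all mean queue lengths and linear holding costs, and Theorem 1 gives their asymptotics as $N\to\infty$.

## 5 Phase Transition

In this section the categories are identical, with a fixed patience distribution $F$ of mean $m$. We let $K\to\infty$ and let $\lambda$ depend on $K$ so that
$$
\frac{\log K}{\lambda m}\longrightarrow\kappa. \tag{15}
$$

**Corollary 11.** *If (15) holds with $\kappa\in[0,\infty]$, then $\theta/\lambda\to\tau_F(\kappa)$. Here $\tau_F(0)=1$, and $\tau_F(\kappa)=0$ for $\kappa\ge1$. For $0<\kappa<1$, $\tau_F(\kappa)$ is the unique $\tau\in(0,1)$ with*
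$$
\frac1m\int_0^\infty\bar F(u)\,\rho\big(\bar F(u)/\tau\big)\,du=\kappa. \tag{16}
$$

To see how much of this loss is due to FCFM, consider a planner who knows all arrival and patience times in advance. Let $\bar R(T)$ be the largest number of disjoint $K$-tuples, with one component from each category, such that the members of each tuple are alive at a common time in $[0,T]$. Put $\bar\theta=\limsup_{T\to\infty}E\bar R(T)/T$.

**Theorem 12.** *If (15) holds with $0<\kappa<\infty$, then*
$$
\frac{\bar\theta}{\lambda}\longrightarrow
\begin{cases}
\dfrac{\kappa}{-\log(1-\kappa)},&\kappa<1,\\[2mm]
0,&\kappa\ge1.
\end{cases}
$$

Thus no policy can move the threshold $\kappa=1$. The left side of (16) is at most $\rho(1/\tau)$, with equality exactly when $\bar F$ takes only the values 0 and 1. Hence, for $0<\kappa<1$, FCFM attains the clairvoyant limit if and only if patience is deterministic.

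## 6 Examples

The categories are identical in all three examples.

**Example 1** (Fixed shelf life). If patience equals $m$, then $V_i(x)=\lambda m\,q(x)$. Hence $q(\theta^*)=1\wedge\frac{\log K}{\lambda m}$. If $K\to\infty$ and $\log K=o(\lambda m)$, then
$$
\lambda-\theta\sim\frac{\log K}{2m}.
$$

**Example 2** (Exponential patience). For patience rate $\delta$ we have $V_i(x)=(x/\delta)\int_1^{\lambda/x}\rho(a)\,da$. Integrate by parts, using $a=-\log(1-\rho)/\rho$. With $\mathrm{Li}_2(q)=\sum_{n\ge1}q^n/n^2$, the curve (16) becomes
$$
\tau=\frac{q}{-\log(1-q)},\qquad\kappa=q\left(1+\frac{\mathrm{Li}_2(q)}{\log(1-q)}\right),\qquad0<q<1 .
$$
At $\kappa=\frac12$, FCFM matches about 31% of the components in the limit. The clairvoyant planner matches about 72%.

**Example 3** (Fast arrivals). Fix $F$ with $F(u)\sim cu^\alpha$ as $u\downarrow0$, where $c,\alpha>0$. Let $K\to\infty$ with $\log K=o(\lambda)$, so that $\theta^*/\lambda\to1$. Put $\varepsilon=\lambda-\theta^*$. Since $\sigma(a)\sim2(a-1)$ as $a\downarrow1$,
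$$
\log K\sim2\int_0^\infty(\varepsilon-\lambda F(u))^+du\sim\frac{2\alpha}{\alpha+1}\,\varepsilon\Big(\frac{\varepsilon}{c\lambda}\Big)^{1/\alpha}.
$$
Theorem 1 gives
$$
\lambda-\theta\sim(c\lambda)^{\frac1{\alpha+1}}\Big(\frac{\alpha+1}{2\alpha}\log K\Big)^{\frac\alpha{\alpha+1}}.
$$
For exponential patience this reads $\lambda-\theta\sim\sqrt{\lambda\delta\log K}$, and each stationary mean queue length is asymptotic to $\sqrt{\lambda\log K/\delta}$. This is the long-run form of the effect seen in the simulations of [13].

## 7 Conclusion

With Poisson arrivals and a large effective number of categories, the largest abandonment rate of the matching queue is determined to first order by one scalar equation, uniformly over the parameters. The proof compares the coupled system from both sides with independent inventories under periodic demand.

We do not treat renewal arrivals. The Poisson assumption enters through the intensity bound (1) and the single-category estimates. The second-order term in Theorem 1 for general patience, and the rate at which $\theta/\lambda$ vanishes beyond the threshold, are also left open.

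## Appendix A Proofs

### A.1 Proof of Lemma 3

Let $a_i(1)<\dots<a_i(n)$ be the given arrival times, and put $t_0=a_i(0)=0$. Suppose that $M_{k-1}\le t_{k-1}$ and $T_i(k-1)\le a_i(k-1)$ for all $i$. Then
$$
\nu_i(T_i(k-1),t_k)\le a_i(k)\le t_k\quad\text{for all } i.
$$
By (2), $M_k\le t_k$. Monotonicity of $\nu_i$ then gives $T_i(k)\le a_i(k)$, which completes the induction. For the last assertion, apply the first to the smaller system, using the matches of the larger one. ∎

### A.2 Proof of Lemma 4

Put
$$
a=\lambda_i/x>1,\qquad G(w)=g_i(w/x)/x,\qquad\Lambda(w)=\int_0^wG(v)\,dv .
$$
Then $G$ is nonincreasing, $G=a$ on $(-\infty,0]$, and $\Lambda(\infty)=\lambda_im_i$.

*Transitions.* Reveal each patience time upon arrival, so that each $U_k$ is a stopping time. After $U_{k-1}$, the arrivals that expire after $t_k$ form a Poisson process with intensity $g_i(t_k-u)$ at time $u$. Hence
$$
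P(W_k\le w\mid W_{k-1}=v)=\exp\big(-(\Lambda(v+1)-\Lambda(w))^+\big). \tag{A.1}
$$
This holds for all real $w$ in the backlog chain and for $w\ge0$ in the lost-sales chain. In the latter, almost surely, demand $k$ is lost exactly when $W_k=0$. Formula (A.1) also shows stochastic monotonicity.

*Convergence.* The lost-sales chain moves to 0 with probability at least $e^{-\lambda_im_i}$ from every state, so it is uniformly ergodic.

For the backlog chain, let $C=[-1,\infty)$. From any state in $C$, the transition density at $w<0$ lies between $e^{-\lambda_im_i}ae^{aw}$ and $ae^{aw}$. So $C$ is a small set and the chain is aperiodic. Outside $C$ the chain is a random walk with steps $1-E/a$, where $E$ is a unit exponential variable. These steps are at most 1 and have positive mean. By Wald's identity, $C$ is reached from every state, and the mean return time to $C$ is bounded on $C$. The chain is therefore aperiodic and positive Harris recurrent. Such a chain converges in total variation from every state to its unique stationary law [11, Chapter 13].

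*Stationary laws.* Let $f(w)=\rho(a)e^{\sigma(a)w}$ for $w\le0$. Extend $f$ to $w>0$ by the linear Volterra equation
$$
f(w)=\int_{w-1}^wG(v)f(v)\,dv. \tag{A.2}
$$
By (3), this equation also holds for $w\le0$. Let $f_0$ solve
$$
f_0(w)=\mathbf 1\{w<1\}+\int_{(w-1)^+}^wG(v)f_0(v)\,dv,\qquad w\ge0. \tag{A.3}
$$
Picard iteration gives unique locally bounded solutions, and they are nonnegative. By Gronwall's inequality, a locally bounded supersolution of either equation dominates its solution, and a subsolution is dominated by it. Define
$$
\Phi(w)=\int_{-\infty}^wGf,\qquad\Phi_0(w)=\mathbf 1\{w\ge0\}\Big(1+\int_0^wGf_0\Big).
$$
Then $\Phi(w)=e^{\sigma(a)w}$ for $w\le0$, and $f(w)=\Phi(w)-\Phi(w-1)$. Since $\Phi'\le G\Phi$, we have $\Phi(\infty)<\infty$, and so $f(\infty)=0$.

As measures, $d(fe^{-\Lambda})(w)=-e^{-\Lambda(w)}\,d\Phi(w-1)$. Integration over $(w,\infty)$ gives
$$
\Phi(w)=\Phi(w-1)+e^{\Lambda(w)}\int_{v>w-1}e^{-\Lambda(v+1)}\,d\Phi(v).
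$$
This is the invariance equation for (A.1). The same computation applies to $f_0$ and $\Phi_0$ for $w\ge0$. The stationary distribution functions are thus $\Phi/\Phi(\infty)$ and $\Phi_0/\Phi_0(\infty)$, and the lemma follows with
$$
b_i(x)=1/\Phi(\infty),\qquad p_i(x)=1/\Phi_0(\infty).\qquad∎
$$

### A.3 Proof of Theorem 5

*Lower bound.* Run the $K$ lost-sales recursions with the common epochs $k/x$. They are independent, so the probability that all of them serve demand $k$ tends to $\prod_i(1-p_i(x))$. The epochs served by all categories satisfy the hypothesis of Lemma 3. Therefore $\liminf_n ER(n/x)/n\ge\prod_i(1-p_i(x))$.

*Upper bound.* Let $s=\sigma(\lambda/x)>0$, and define
$$
L(t)=\sup_{0\le u\le t}\big(R(u)-xu\big),\qquad Y(t)=L(t)-\big(R(t)-xt\big).
$$
Between matches $L$ is constant and $Y$ increases at rate $x$. At a match, $Y$ jumps from $y$ to $(y-1)^+$ and $L$ increases by $(1-y)^+$. The corresponding jump of $e^{-sY}$ is
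$$
(e^s-1)e^{-sy}-\big(e^{s(1-y)^+}-1\big)\le(e^s-1)e^{-sy}-s(1-y)^+ .
$$
Take expectations and use (1) to obtain
$$
s\,EL(T)\le1+\big(\lambda(e^s-1)-sx\big)\int_0^TEe^{-sY(t)}\,dt .
$$
By (3), $\lambda(e^s-1)=sxe^s$. Since $L(T)\ge R(T)-xT$, it follows that
$$
\theta-x\le x(e^s-1)\limsup_{t\to\infty}Ee^{-sY(t)}. \tag{A.4}
$$

Fix $y\ge0$ and a large $t$. Put $n=\lfloor xt-y\rfloor$ and
$$
t_j=t-\frac{y+n-j}{x},\qquad0\le j\le n .
$$
These epochs are deterministic, and $0\le xt_0<1$. Let $U^i_j$ and $W^i_j$ be given by the backlog recursion of category $i$ with these epochs.

On the event $\{Y(t)\le y\}$ we have
$$
R(u)-xu\le R(t)-xt+y\quad\text{for all } u\le t .
$$
Taking $u=0$ shows that $d=R(t)-n\ge0$. Taking $u=M_{d+j}$ shows that $M_{d+j}\ge t_j$ for $1\le j\le n$. We have $U_0^i=0\le T_i(d)$. By (2), (11) and the monotonicity of $\nu_i$, induction gives $U_j^i\le T_i(d+j)$. In particular $U_n^i\le T_i(R(t))\le t$. This says that $W_n^i\ge-y$ for every $i$.

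The $K$ chains are independent, and each is stochastically dominated by the same chain started at 1. Put $B=\sum_ib_i(x)$. Lemma 4 and the inequality $\sigma(\lambda_i/x)\le s$ give
$$
\limsup_{t\to\infty}P(Y(t)\le y)\le\prod_i\big(1-b_i(x)e^{-\sigma(\lambda_i/x)y}\big)\le\exp(-Be^{-sy}).
$$
Since $Ee^{-sY(t)}=\int_0^\infty se^{-sy}P(Y(t)\le y)\,dy$, the reverse Fatou lemma yields
$$
\limsup_{t\to\infty}Ee^{-sY(t)}\le\int_0^1e^{-Bv}\,dv\le1/B .
$$
Insert this into (A.4) and use $e^s-1=q(x)/(1-q(x))$. ∎

### A.4 Proof of Proposition 6

We keep the notation of Section A.2 and write $b=b_i(x)$ and $p=p_i(x)$.

*Upper bound on $b$.* Let $J(w)=\log\Phi(w)-\log\Phi(w-1)$. This function is continuous, and almost everywhere
$$
(\log\Phi)'=G\,(1-e^{-J}). \tag{A.5}
$$
Fix $w_0>0$ with $c=G(w_0)>1$, and take $0<s<\sigma(c)$. Then $c(1-e^{-s})>s$ by (3). On $(-\infty,0]$ we have $J=\sigma(a)>s$.

Suppose that $J$ first reaches $s$ at a point $w_1\le w_0$. Integrating (A.5) over $(w_1-1,w_1)$ gives $J(w_1)\ge c(1-e^{-s})>s$, a contradiction. Letting $s\uparrow\sigma(c)$, we obtain $J(w_0)\ge\sigma(c)$. By (A.5), $(\log\Phi)'\ge\sigma(G)^+$ almost everywhere on $(0,\infty)$. Integration and (6) give $-\log b\ge V_i(x)$.

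*Upper bound on $p$.* For $0\le w<1$, the part of the integral in (A.2) over negative $v$ is at most $f(0)=\rho(a)$. Thus $f/\rho(a)$ is a subsolution of (A.3), and $f\le\rho(a)f_0$ on $[0,\infty)$. Multiply by $G$ and integrate to get $1/b-1\le\rho(a)(1/p-1)$. Hence
$$
p\le\frac{\rho(a)}{1/b-1}\le\frac{\rho(a)}{e^{V_i(x)}-1}.
$$

*Lower bound on $b$.* Let $r=x/z>1$ and $\tilde G=\max\{G,1/r\}$, and define
$$
\tilde f(w)=\rho(a)\exp\int_{-1}^{w-1}\sigma(\tilde G(v))\,dv .
$$
Then $\tilde f=f$ on $(-\infty,0]$. Fix $w>0$ and put $c=\tilde G(w-1)$. For $v\in[w-1,w]$, monotonicity gives $G(v)\le c$ and $\tilde f(v)\le\tilde f(w)e^{-\sigma(c)(w-v)}$. By (3), $\tilde f$ is a supersolution of (A.2). So $f\le\tilde f$.

Write $k(c)=c-\sigma(c)$. By (4), for $1/r\le c\le a$,
$$
\frac{\sigma(rc)}r-\sigma(c)=k(c)-\frac{k(rc)}r\ge\Big(1-\frac1r\Big)k(a)\ge\gamma,\qquad\text{where }\ \gamma=\frac{x-z}{x}\,e^{-\sigma(a)}.
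$$
Moreover $\sigma(r\tilde G)=\sigma(rG)^+$, and $r^{-1}\int_0^\infty\sigma(rG)^+=V_i(z)$. Therefore, for integers $n\ge1$,
$$
f(n)\le\rho(a)\,e^{\sigma(a)+V_i(z)-\gamma(n-1)} .
$$
We have $1-e^{-\gamma}\ge\gamma/2$, and $x\rho(a)\le2(\lambda_i-x)$ by (5). Consequently,
$$
\frac1b=1+\sum_{n\ge1}f(n)\le1+4\,\frac{\lambda_i-x}{x-z}\,e^{2\sigma(a)+V_i(z)}\le4\,\frac{\lambda_i-z}{x-z}\,e^{2\sigma(a)+V_i(z)}.\qquad∎
$$

### A.5 Proof of Corollary 7

Theorem 5 gives $\theta\ge x-x\sum_ip_i(x)$. Proposition 6 and the bound $x\rho(\lambda_i/x)\le2(\lambda_i-x)$ then give (13).

We prove (14) at a point $z\in(0,\lambda)$. Put
$$
s=\sigma(\lambda/z),\qquad\eta=\big(8e^{3s}/S(z)\big)^{1/2},\qquad x=z+\eta(\lambda-z).
$$
Since $e^{-s}=1-q(z)$ and $2\sqrt8<6$, it suffices to show that $\theta\le x+\eta(\lambda-z)$. This is immediate if $x\ge\underline\lambda$.

If $x<\underline\lambda$, Proposition 6 gives $\sum_ib_i(x)\ge\frac\eta4e^{-2s}S(z)$. By (5), $xq(x)/(1-q(x))\le2(\lambda-z)e^s$. Theorem 5 now gives
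$$
\theta\le x+\frac{8(\lambda-z)e^{3s}}{\eta S(z)}=x+\eta(\lambda-z).\qquad∎
$$

### A.6 Proof of Lemma 8

For $a>1$ and $\rho=\rho(a)$, we have $a=\sum_{n\ge0}\rho^n/(n+1)$. A sum of log-convex functions is log-convex, so $\log a$ is an increasing convex function of $\log\rho$. Its inverse $\varphi(t)=\log\rho(e^t)$ is therefore concave on $(0,\infty)$.

Fix $0<g\le\lambda$. For $0<x<g$,
$$
\log\frac{\rho(g/x)}{\rho(\lambda/x)}=\varphi(\log g-\log x)-\varphi(\log\lambda-\log x),
$$
which is nonincreasing in $x$ by concavity. For $g\le x<\lambda$ the ratio is zero. Take $g=g_i(u)$, multiply the ratio by $g_i(u)$ and integrate. The endpoint $x=0$ follows by continuity. ∎

### A.7 Proof of Theorem 9

Let $I_i(x)=\int_0^\infty(g_i(u)-x)^+du$. This function is convex and $I_i(\lambda)=0$. By (5), $I_i\le V_i\le2I_i$.

*Poisson demand.* Run the lost-sales recursion of category $i$ with independent Poisson demand of rate $x>0$. Its long-run fraction of lost demands is
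$$
\pi_i(x)=\Big(x\int_0^\infty e^{\Lambda_i(v)-xv}\,dv\Big)^{-1},\qquad\Lambda_i(v)=\int_0^vg_i . \tag{A.6}
$$
To verify this, consider the unscaled ages $t_k-U_k$. As in (A.1), one step first adds an exponential variable of rate $x$ to the age $w$, giving $v$. It then draws a new age with distribution function $e^{\Lambda_i(\cdot)-\Lambda_i(v)}$ on $[0,v]$. Let $\mu$ be the measure with $\mu([0,w])=e^{\Lambda_i(w)}$. The two moves are the two conditional laws of the finite measure $\mathbf 1\{w\le v\}\,\mu(dw)\,xe^{-xv}dv$. So its $w$-marginal is invariant, and its normalized mass at zero is (A.6). The chain is uniformly ergodic as in Section A.2.

The exponent $\Lambda_i(v)-xv$ starts at zero, has slope at most $\lambda-x$, and has maximum $I_i(x)$. It is also at most $I_i(z)-(x-z)v$. Hence
$$
x\pi_i(x)\le\frac{\lambda-x}{e^{I_i(x)}-1}\quad(x<\lambda_i),\qquad\frac1{\pi_i(x)}\le\frac{x\,e^{I_i(z)}}{x-z}\quad(0\le z<x). \tag{A.7}
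$$

Put $\varepsilon=\lambda-\theta^\circ$, which is positive because $S(\lambda)=K>3/2$. Put $v_i=V_i(\theta^\circ)$, and label the categories so that $v_1\le v_2\le\dots\le v_K$.

*Upper bound.* We may assume $2\varepsilon<\lambda$. Then $\theta^\circ>0$ and $S(\theta^\circ)\le3/2$, so $e^{-v_i}\le3/4$ for $i\ge2$. Let $x=\lambda-2\varepsilon\in(0,\underline\lambda)$. By convexity, $I_i(x)\ge2I_i(\theta^\circ)\ge v_i$.

Thin the arrivals of category 1 independently to rate $x$, and use them as demands for all other categories. Each retained component is alive when it arrives. Lemma 3 and (A.7) give
$$
\theta\ge x-\sum_{i\ge2}x\pi_i(x)\ge x-8\varepsilon\sum_{i\ge2}e^{-v_i}\ge\lambda-14\varepsilon .
$$

*Lower bound.* If $\lambda-\underline\lambda\ge\varepsilon/2$, then $\lambda-\theta\ge\varepsilon/2$. So assume $\underline\lambda-\theta^\circ>\varepsilon/2$. Then $S(\theta^\circ)\ge3/2$, and hence $\sum_{i\ge2}e^{-v_i}\ge1/2$.

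Suppose first that $v_2>16$. Let $x=\lambda-\varepsilon/4\ge3\lambda/4$, so that $q(x)\le1/2$. By convexity, $V_i(x)\le2I_i(x)\le v_i/2$. Thus $S(x)\ge e^8/2$, and (14) gives
$$
\theta-x\le24e^{-4}(\lambda-x)\le(\lambda-x)/2 .
$$
So $\lambda-\theta\ge\varepsilon/8$.

Suppose instead that $v_2\le16$. Consider the system with categories 1 and 2 only, and let $P_0$ be the fraction of time for which both queues are empty. Let $B_i$ be the mean length of a period during which queue $i$ is occupied. By regeneration, $1/P_0=1+\lambda_1B_1+\lambda_2B_2$.

While queue 1 is occupied, it evolves as a lost-sales inventory with Poisson demand of rate $\lambda_2$. Since Poisson demands see time averages, $1+\lambda_1B_1=1/\pi_1(\lambda_2)$. The same holds with the indices exchanged. Using (A.7) with $z=\theta^\circ$, we obtain
$$
\frac1{P_0}\le\frac1{\pi_1(\lambda_2)}+\frac1{\pi_2(\lambda_1)}\le\frac{2\lambda e^{16}}{\underline\lambda-\theta^\circ}\le\frac{4\lambda e^{16}}\varepsilon .
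$$
By Lemma 3 and (1), $\theta\le\lambda(1-P_0)$. The theorem follows with $c=e^{-16}/4$. ∎

### A.8 Proof of Corollary 10

For $0<x\le\lambda_i$ we have $I_i(x)=\int_x^{\lambda_i}\frac{v-x}{\delta_iv}\,dv$. Hence, for all $x>0$,
$$
\frac{((\lambda_i-x)^+)^2}{2\lambda\delta_i}\le V_i(x)\le\frac{((\lambda_i-x)^+)^2}{x\delta_i}.
$$
Let $D=\max_{k\ge2}\sqrt{\lambda\delta_k\log k}$.

If $x=\underline\lambda-3D$ is positive, then $V_k(x)\ge4\log k$ for all $k$, so $S(x)<3/2$. In every case, therefore, $\lambda-\theta^\circ\le\lambda\wedge(\lambda-\underline\lambda+3D)$.

Next let $k$ attain the maximum in $D$, and take $x=\lambda-(\lambda\wedge D)/4$. For $i\le k$ we have $V_i(x)\le\frac1{12}\log k$, so $S(x)\ge k^{11/12}>3/2$. Thus $\lambda-\theta^\circ\ge(\lambda\wedge D)/4$. Also $\lambda-\theta^\circ\ge\lambda-\underline\lambda$. Now apply Theorem 9. ∎

### A.9 Proof of Proposition 2

Let $A_i$ count the arrivals of category $i$. Let $D_i(t)$ be its number of abandonments minus $\delta\int_0^tQ_i$. As in [13], $D_i$ is a martingale with predictable variation $\delta\int_0^tQ_i$. Solving $dQ_i=dA_i-\delta Q_i\,dt-dD_i-dR$ gives
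$$
Q_i(t)=\xi_i(t)-\zeta_i(t)+C(t),
$$
where $C(t)$ does not depend on $i$, and
$$
\xi_i(t)=\int_0^te^{-\delta(t-u)}(dA_i(u)-\lambda\,du),\qquad\zeta_i(t)=\int_0^te^{-\delta(t-u)}\,dD_i(u).
$$
Both integrals are centered, and $\min_iQ_i(t)=0$. So $EQ_1(t)=-E\min_i(\xi_i(t)-\zeta_i(t))$.

The queue-length chain is ergodic and is dominated by M/M/$\infty$ queues. As $t\to\infty$, therefore, $\delta EQ_1(t)\to\lambda-\theta$ and $E\zeta_i(t)^2\to(\lambda-\theta)/(2\delta)$. The variables $\xi_i(t)$ have bounded second moments. They converge in law to independent centered shot-noise variables $\xi_i$ of variance $\lambda/(2\delta)$. By Corollary 10,
$$
\Big|\frac{\lambda-\theta}\delta+E\min_i\xi_i\Big|\le K\sqrt{\frac{\lambda-\theta}{2\delta}}=O(\lambda^{1/4})\qquad(\lambda\to\infty).
$$
By the central limit theorem, $\xi_i/\sqrt{\lambda/(2\delta)}$ converges in law to $Z_i$, and its second moment is 1. Hence $\lambda-\theta\sim\sqrt{\lambda\delta/2}\,E\max_iZ_i$.

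On the other hand, $V_i(x)\sim(\lambda-x)^2/(\lambda\delta)$ as $x/\lambda\uparrow1$. This gives $\lambda-\theta^*\sim\sqrt{\lambda\delta\log K}$. Both limits follow, since $h(q)\sim q/2$ as $q\downarrow0$. The last assertion follows from the classical expansion
$$
E\max_{i\le K}Z_i=\sqrt{2\log K}-\frac{\log\log K+O(1)}{2\sqrt{2\log K}}.\qquad∎
$$

### A.10 Proof of Corollary 11

The left side of (16) is $v(\tau)=V_i(\tau\lambda)/(\lambda m)$. It does not depend on $\lambda$, and it is a continuous decreasing bijection of $[0,1]$. By definition, $\theta^*/\lambda=v^{-1}\big(1\wedge\frac{\log K}{\lambda m}\big)$, which tends to $\tau_F(\kappa)$. Since $N=K$, Theorem 1 gives $(\theta-\theta^*)/\lambda\to0$. ∎

### A.11 Proof of Theorem 12

Since $\kappa<\infty$, we have $\lambda\to\infty$. In this proof $q$ is a number in $(0,1)$ and $s=-\log(1-q)$.

*Upper bound.* Fix $q<\kappa\wedge1$ and put $\tau=q/s$. Since $\tau>e^{-s}$, there is $D>0$ with $(D+m)e^{-s}=\tau D$.

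Divide time into windows of length $D$. The number of category-$i$ components alive at some point of a given window is Poisson, with mean at most $\mu=\lambda(D+m)$. These numbers are independent across categories, and each bounds the number of matches in the window. So $\bar\theta\le D^{-1}E\min_iX_i$, where the $X_i$ are independent Poisson variables with mean $\mu$.

By Stirling's formula,
$$
P(X_i\le\lambda\tau D)=\exp\big(-\mu q+s\lambda\tau D+o(\lambda)\big)=\exp\big(-\lambda mq+o(\lambda)\big).
$$
Since $q<\kappa$, this probability multiplied by $K$ tends to infinity. Thus $\min_iX_i\le\lambda\tau D$ with probability tending to one. The Cauchy–Schwarz inequality gives $E\min_iX_i\le\lambda\tau D+o(\lambda)$. So $\limsup\bar\theta/\lambda\le q/s$. Now let $q\uparrow\kappa\wedge1$.

*Lower bound.* Let $\kappa<1$, and fix $q\in(\kappa,1)$ and $0<\tau<q/s$. Replace each patience time $d$ by
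$$
d'=(d\wedge d_1)\,\mathbf 1\{d\ge d_0\},\qquad0<d_0<d_1 .
$$
This can only decrease $\bar R$. Put $m'=Ed'$, $\beta=P(d\ge d_0)$ and $H(u)=E(d'\wedge u)$. Choose $d_0$ small and $d_1$ large, so that
$$
qm'>\kappa m,\qquad q\beta>s\tau .
$$

Let $x=\tau\lambda$, with $\lambda$ so large that $1/x\le d_0$. Consider the epochs $k/x$ in $[d_1,T]$, and fix a category. Call a set of $n$ epochs *deficient* if fewer than $n$ components are alive at one or more of them. If the successive gaps of the set are $u_1,\dots,u_{n-1}$, the number of such components is Poisson with mean $\lambda(m'+\sum_jH(u_j))$. By Chernoff's bound, the set is deficient with probability at most
$$
e^{-\lambda qm'}\prod_{j=1}^{n-1}e^{s-\lambda qH(u_j)}. \tag{A.8}
$$

Call a deficient set an *obstruction* if each of its gaps either equals $1/x$ or lies in $(d_0,d_1)$. Every deficient set contains the last epoch of some obstruction. To see this, first split the set at its gaps of length at least $d_1$. No component spans such a gap, so one of the pieces is deficient. In that piece, fill each gap of length at most $d_0$ with all the intermediate epochs. A component alive inside such a gap is alive at one of its ends. So the enlarged piece is still deficient, and its last epoch is unchanged.

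We have $H(u)=\beta u$ for $u\le d_0$. The sum of $e^{s-\lambda qH(u)}$ over the allowed gaps is therefore at most
$$
e^{s-q\beta/\tau}+xd_1e^{s-\lambda q\beta d_0}.
$$
For large $\lambda$ this is at most a constant $\omega<1$. By (A.8), a given epoch is the last epoch of an obstruction in some category with probability at most $Ke^{-\lambda qm'}/(1-\omega)$. This bound does not depend on $T$, and it tends to zero.

Delete all such epochs. The remaining epochs contain no deficient set in any category. By Hall's marriage theorem, each category can assign distinct alive components to all of them. Hence $\liminf\bar\theta/\lambda\ge\tau$. Let $\tau\uparrow q/s$ and then $q\downarrow\kappa$. ∎
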